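# Certifying Strong Convexity From Few Samples Per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limits of estimating the strong convexity parameter are determined for a long sequence of $d$-dimensional least squares tasks with $K$ samples from each. The method of Wilson and Veeravalli averages the smallest eigenvalues of sample Hessians, and so detects no curvature beyond the penalty when $K<d$. When the tasks share the parameter, it can be recovered exactly if and only if $K\ge d$. However, order $\sqrt\kappa\log d$ samples per task certify half of it, where $\kappa$ is the condition number, and a lower bound matches the leading constant. When the parameter varies, the least possible bias of any estimate is found up to absolute constants. For features in the unit ball it is $\min\{1/d,\ 1/(Kd^{1/4})\}$, so the critical number of samples is $d^{3/4}$.

## 1 Introduction

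Consider a learner who faces one penalized least squares task at each time $n$:

$$f_n(x)=\mathbb E_{(w,y)\sim p_n}\Big[\tfrac12(y-w^\top x)^2\Big]+\tfrac\lambda2\|x\|^2,\qquad x\in\mathbb R^d .$$

The strong convexity parameter of $f_n$ is $\lambda+m_n$, where

$$m_n=\lambda_{\min}(\Sigma_n),\qquad \Sigma_n=\mathbb E_{p_n}[ww^\top].$$

The penalty $\lambda$ is known. We call the unknown part $m_n$ the *curvature*.

Wilson and Veeravalli [1] use the strong convexity parameter both to estimate the drift of the minimizers and to choose sample sizes. They estimate it by averaging the smallest eigenvalues of the sample Hessians. Each term is biased downward, so when $m_n=m$ for all $n$, the average less a vanishing margin is eventually a valid lower bound [1, Lemma 9]. Averaging does not remove the bias. With $K<d$ samples per task, the estimated curvature is zero forever. Pooling the samples is not valid either, since an average of singular matrices can be well conditioned.

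Our goal is to find how far this guarantee can be improved. Suppose that $\|w\|^2\le L$ and $\Sigma_n\preceq MI$. For constant curvature, with $L\ge dM$ and $K\le d/250$, we show that the best valid lower bound falls short of $m$ in the worst case by

$$\min\Big\{m,\ (M-m)\sinh^2\frac{\ln d+O(1)}{2K}\Big\}. \tag{1}$$

For curvature that varies in $[0,b]$, we show that the least possible bias is of order

$$\min\Big\{b,\ \frac{R\sqrt b}{K}\Big\},\qquad R^2\triangleq\min\{L\sqrt d,\ Md\}. \tag{2}$$

This holds for all $K$ and $d\ge2$, with no logarithmic factors. It is attained by an estimate that is still biased downward, and no other way of combining the tasks estimates the average curvature better.

### 1.1 Related Work

The framework of [1] is developed further in [2]. We know of no earlier lower bound for its curvature estimation step.

Our estimates draw on *spectrum estimation*. Kong and Valiant [3] estimate $\operatorname{tr}\Sigma^k$ with a cycle statistic due to Li, Nguyen and Woodruff [4], and we use the same statistic. They recover the spectrum of one distribution in Wasserstein distance, which is insensitive to a single extreme eigenvalue. The Chebyshev polynomial behind the upper bound in (1) is familiar from the Lanczos method [5]. The reduction of estimation to *polynomial approximation and moment matching* is also standard [6, 7], and it is applied to many small batches in [8].

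The closest results concern the *approximate degree* of Boolean functions. Sherstov [9] showed that surjectivity of a list of $N$ items onto $d$ symbols has approximate degree $O(\sqrt N d^{1/4})$. Bun, Kothari and Thaler [10] proved the lower bound $\widetilde\Omega(N^{3/4})$. The exponent $3/4$ originates there, and the exponent $1/2$ originates in the degree of OR [11]. Those results treat discrete inputs, and [10] loses logarithmic factors. We determine the error of approximating $\min_j s_j$ on a continuous domain, up to constants and jointly in degree and dimension. Our construction adapts the search with noisy inputs of Høyer, Mosca and de Wolf [12]. Our lower bound replaces dual polynomials by a curve of probability densities and a Bernstein inequality for rational functions in the spirit of [13].

Finally, the lower bound in (1) is a continuous relative of *threshold degree* bounds for AND-OR formulas [14, 15]. We use a different, variational argument, which gives the exact leading constant.

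## 2 Samples and Polynomials

We work under the following assumptions.

**A.1** We have $d\ge2$, $\|w\|^2\le L$ almost surely, and $\Sigma_n\preceq MI$, with $L$ and $M$ known.

**A.2** At time $n$ we receive $K\ge1$ independent samples from $p_n$, independently of the past.

*Remarks:* A rule that adaptively takes $K_n\le K$ samples can be simulated by discarding samples, so our lower bounds cover it. Our estimates ignore $y$. Our hard examples have $y=0$, so their minimizers do not move. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Under A.1, the vector of eigenvalues of $\Sigma_n$ lies in

$$\mathcal S=\Big\{s\in[0,M]^d:\ \sum_j s_j\le L\Big\},$$

so the curvature is at most $m_{\max}=\min\{M,L/d\}$. For $s\in\mathcal S$, let $p_s$ give $w=\sqrt L\,e_j$ with probability $s_j/L$, and $w=0$ otherwise. Then $p_s$ satisfies A.1 with $\Sigma=\operatorname{diag}(s)$.

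**Lemma 1.**

1. For every symmetric polynomial $P$ of degree at most $K$, some bounded statistic of $K$ samples is unbiased for $P(\text{eigenvalues of }\Sigma)$ under every distribution satisfying A.1.
2. The probability of each outcome of $K$ samples from $p_s$ is a polynomial in $s$ of degree at most $K$.

*Proof.* Evaluated at the eigenvalues, $P$ is a linear combination of products $\prod_l\operatorname{tr}\Sigma^{k_l}$ with $\sum_lk_l\le K$. By independence,

$$\mathbb E\big[\langle w_1,w_2\rangle\langle w_2,w_3\rangle\cdots\langle w_k,w_1\rangle\big]=\operatorname{tr}\Sigma^k .$$

Using disjoint samples for the factors proves the first claim. For the second, each probability is a product of $K$ affine functions of $s$. ∎

We call two probability measures *matched* if they give the same integral to every polynomial of total degree at most $K$. Suppose that the tasks are $p_{s(1)},p_{s(2)},\ldots$, with the $s(n)$ drawn independently from a measure on $\mathcal S$. By Lemma 1, matched measures give the same law to the entire infinite sequence of samples.

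## 3 Estimating $m$ For Constant Curvature

In this section we add the following condition, which is part of assumption D.2 of [1].

**B.1** There is an unknown $m$ such that $m_n=m$ for all $n$.

### 3.1 Allowed Ways to Estimate $m$

We allow $\hat m_n$ to be any function, possibly randomized, of the samples up to time $n$. We call it *safe* if $\limsup_n\hat m_n\le m$ almost surely for every task sequence satisfying A.1 and B.1.

Let $\mathcal S_r=\{s\in\mathcal S:\min_js_j=r\}$. Let $\underline m$ be the least $r$ for which some measure on $\mathcal S_r$ is matched with some measure on $\mathcal S_m$. This is exactly the curvature that can be certified.

**Lemma 2.** There is a safe estimate such that, for every task sequence satisfying A.1 and B.1, almost surely $\hat m_n\le m$ for all large $n$ and $\liminf_n\hat m_n\ge\underline m$. Conversely, for every safe estimate and every $m\le m_{\max}$, some task sequence of curvature $m$ has $\limsup_n\hat m_n\le\underline m$ almost surely.

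*Proof.* Let $v(s)$ list a basis of the symmetric polynomials of degree at most $K$, and let $\mathcal M_r$ be the convex hull of $v(\mathcal S_r)$. Averaging over permutations shows that $\mathcal S_r$ and $\mathcal S_m$ carry matched measures exactly when $\mathcal M_r\cap\mathcal M_m\neq\emptyset$. The set $\{(r,z):z\in\mathcal M_r\}$ is compact by Carathéodory's theorem. In particular, $\underline m$ is attained.

Let $\hat v_n$ average the unbiased estimates of $v$ from Lemma 1 over the first $n$ tasks. Define

$$\hat m_n=\min\{r:\operatorname{dist}(\hat v_n,\mathcal M_r)\le n^{-1/4}\},$$

with $\hat m_n=0$ if there is no such $r$. We have $\mathbb E\hat v_n\in\mathcal M_m$. By Hoeffding's inequality and the Borel-Cantelli lemma, almost surely $\|\hat v_n-\mathbb E\hat v_n\|\le n^{-1/4}$ for all large $n$. For these $n$, we have $\hat m_n\le m$ and $\operatorname{dist}(\mathcal M_{\hat m_n},\mathcal M_m)\le2n^{-1/4}$. By compactness, every limit point of $\hat m_n$ is at least $\underline m$.

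For the converse, take matched measures on $\mathcal S_{\underline m}$ and $\mathcal S_m$. With tasks drawn from the first, safety gives $\limsup_n\hat m_n\le\underline m$ almost surely. The same therefore holds with tasks drawn from the second. Fubini's theorem supplies a fixed task sequence. ∎

### 3.2 Exact Recovery

**Lemma 3.** For $0<m<m_{\max}$, we have $\underline m=m$ if and only if $K\ge d$.

*Proof.* For $r<m$, the polynomial $\prod_j(s_j-r)$ vanishes on $\mathcal S_r$ and is positive on $\mathcal S_m$. This rules out matched measures when $K\ge d$.

Suppose that $K<d$. The set $\mathcal S_m$ contains a relatively open piece of each hyperplane $s_j=m$. A polynomial vanishing on $\mathcal S_m$ is thus divisible by $\prod_j(s_j-m)$, so no nonzero polynomial of degree at most $K$ vanishes there.

Hence the vectors of nonconstant monomials of degree at most $K$, evaluated on $\mathcal S_m$, affinely span their space. Choose points of $\mathcal S_m$ whose vectors form a simplex of full dimension. Subtracting a small $\delta>0$ from every coordinate moves these points into $\mathcal S_{m-\delta}$, and the new simplex still contains the center of the old one. This gives matched measures, so $\underline m\le m-\delta$. ∎

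### 3.3 Approximate Recovery

Fix $0\le r<m<m_{\max}$ and define $\gamma>0$ by

$$m-r=(M-m)\sinh^2(\gamma/2).$$

Let $T_k$ be the Chebyshev polynomial of degree $k$, and set

$$\tau_k(x)=T_k\Big(\frac{M+m-2x}{M-m}\Big).$$

Then $|\tau_k|\le1$ on $[m,M]$, $\tau_k\ge1$ on $[0,m]$, and $\tau_k(r)=\cosh k\gamma$.

**Lemma 4.** If $e^{K\gamma}\ge4d$, then $\mathcal S_r$ and $\mathcal S_m$ carry no matched measures.

*Proof.* The polynomial $\sum_j\tau_K(s_j)$ is at most $d$ on $\mathcal S_m$. On $\mathcal S_r$ it is at least $\cosh(K\gamma)-(d-1)>d$. ∎

This polynomial treats the eigenvalues separately. Next, we show that coupling them gains almost nothing.

**Lemma 5.** Suppose that the following conditions hold:

1. $L\ge dM$
2. $K\le d/250$ and $e^{K\gamma}\le d/250$

Then $\mathcal S_r$ and $\mathcal S_m$ carry matched measures, both supported on $\{\max_js_j=M\}$.

*Proof.* Set $N=d-2$ and $G=[m,M]^N$. Let $H$ consist of the points of $\mathbb R^N$ with one coordinate equal to $r$ and the others in $[m,M]$. It suffices to match measures on $G$ and $H$, since we can then append the two coordinates $m$ and $M$.

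Suppose that this is impossible. Strictly separating the two compact convex sets of moment vectors gives a polynomial $P$ of degree at most $K$ with $P>0$ on $G$ and $P<0$ on $H$. By averaging, we may take $P$ symmetric.

First, we represent evaluation at $r$ by integrals over $[m,M]$. Let $\mu$ be the law of $\frac{M+m}2-\frac{M-m}2\cos\vartheta$, where $\vartheta\in[0,\pi]$ has the Poisson kernel density

$$\frac1\pi\Big(1+2\sum_{j\ge1}e^{-j\gamma}\cos j\vartheta\Big).$$

Then $\int\tau_j\,d\mu=e^{-j\gamma}$. Put $h_k=e^{k\gamma}\tau_k$. For $j\le k$, the identity $2\tau_j\tau_k=\tau_{k+j}+\tau_{k-j}$ gives $\int\tau_jh_k\,d\mu=\cosh j\gamma$. Therefore

$$\int qh_k\,d\mu=q(r)\qquad\text{whenever }\deg q\le k. \tag{3}$$

Second, we split this representation into three scales. Set

$$k_0=0,\quad k_1=\min\{\lfloor1/\gamma\rfloor,\lfloor K/2\rfloor\},\quad k_2=\lfloor K/2\rfloor,\quad k_3=K,$$

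and for $i=1,2,3$ define

$$A_i=6e^{k_i\gamma},\qquad \nu_i=\frac{h_{k_i}-h_{k_{i-1}}}{A_i}\,\mu .$$

We have $|\nu_i|\le\mu/3$. By (3), $\nu_i$ annihilates polynomials of degree at most $k_{i-1}$. Thus $\mu_t=\mu+\sum_it_i\nu_i$ is a probability measure on $[m,M]$ for each $t\in[-1,1]^3$, and

$$\Psi(t)=\int P\,d\mu_t^{\otimes N}>0 .$$

A monomial of $P$ has at most $D_i=K/(k_{i-1}+1)$ exponents exceeding $k_{i-1}$. Hence $\Psi$ has degree at most $D_i$ in $t_i$. By Lemma 10 in the Appendix, we can fix $t$ with $|\partial_i\Psi(t)|\le4D_i\Psi(t)$ for all $i$.

Finally, define the univariate polynomial

$$q(x)=\int P(x,\cdot)\,d\mu_t^{\otimes(N-1)} .$$

Since $P<0$ on $H$, we have $q(r)<0$. Also $\int q\,d\mu_t=\Psi(t)$, and by symmetry $N\int q\,d\nu_i=\partial_i\Psi(t)$. Using (3) with $k=K$ yields

$$q(r)=\Psi(t)+\frac1N\sum_i(A_i-t_i)\,\partial_i\Psi(t)\ \ge\ \Psi(t)\Big(1-\frac4N\sum_i(A_i+1)D_i\Big).$$

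Here $D_1=K$, $D_2\le\max\{K\gamma,2\}\le2e^{K\gamma/2}$, and $D_3\le2$. It follows that

$$4\sum_i(A_i+1)D_i\le28\,(eK+4e^{K\gamma})\le\frac{224}{250}\,d<N,$$

because $d\ge250$. This gives $q(r)>0$, a contradiction. ∎

We collect these results using the function

$$\Delta(u)=\min\Big\{m,\ (M-m)\sinh^2\frac{\ln u}{2K}\Big\}.$$

**Theorem 1.** Suppose that A.1, A.2 and B.1 hold with $0<m<m_{\max}$. The largest limit that a safe estimate can guarantee is $\underline m$, and:

1. $\underline m=m$ if and only if $K\ge d$.
2. $m-\underline m\le\Delta(4d)$.
3. $m-\underline m\ge\Delta(d/250)$ if $L\ge dM$ and $K\le d/250$.

*Proof.* Lemma 2 identifies the limit. The three claims follow from Lemmas 3, 4 and 5 respectively. ∎

By Lemma 5, the third claim still holds if the learner is told that every $\Sigma_n$ has largest eigenvalue exactly $M$.

## 4 Estimating $m$ For Varying Curvature

We now drop B.1. An average of one step estimates then targets $\bar m_n=\frac1n\sum_{i\le n}m_i$, and its limiting error is governed by the bias. By Lemma 1, we need to approximate $\min_js_j$ by polynomials on $\mathcal S$.

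### 4.1 One Step Estimate

We first work with square roots of the eigenvalues. Define

$$\mathcal U=\{u\in\mathbb R^d:(u_1^2,\ldots,u_d^2)\in\mathcal S\},\qquad \sigma(u)=\min_j|u_j| .$$

Consider real finite sums $F(u)=\sum_\xi F_\xi e^{\mathrm i\langle\xi,u\rangle}$ that are even in each coordinate. The *cost* of $F$ is the maximum of $|\langle\xi,u\rangle|$ over its frequencies $\xi$ and over $u\in\mathcal U$. The cost of a product is at most the sum of the costs.

A *test* is such a function with values in $[0,1]$ on $\mathbb R^d$. We view it as a coin that shows 1 with probability $F(u)$. The expected output of a finite decision tree of tests is again a sum of this form. Its cost is at most the largest total cost along a branch.

**Lemma 6.** For all $t\ge0$ and $\ell>0$, there is a test $Q$ of cost at most $CR/\ell$ such that, on $\mathcal U$, we have $Q\le1/3$ when $\sigma(u)\le t$ and $Q\ge2/3$ when $\sigma(u)\ge t+\ell$.

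*Proof.* Take an even, $2\sqrt M$-periodic, $(1/\ell)$-Lipschitz function into $[0,1]$ that, within $[0,\sqrt M]$, equals 1 up to $t$ and equals 0 from $t+\ell$ on. Convolve it with the probability density proportional to $\operatorname{sinc}^4(Cv/\ell)$, where $\operatorname{sinc}z=\sin z/z$. For large $C$, the result is within $1/4$ of the original, and it is a trigonometric polynomial with frequencies $O(1/\ell)$.

A majority vote of $O(k)$ copies now gives a univariate test $\phi_k$ with frequencies at most $Ck/\ell$ such that, for $|v|\le\sqrt M$,

$$\phi_k(v)\ge1-8^{-k}\ \text{ if }|v|\le t,\qquad \phi_k(v)\le8^{-k}\ \text{ if }|v|\ge t+\ell .$$

Choose $J$ with $8d\le4^J<32d$. For $k\le J$ and $j\le d$, draw independent bits $\chi_{kj}$ with means $\phi_k(u_j)$. Starting from $N_0=d$ and $Y_0=1$, set

$$N_k=\sum_j\chi_{1j}\cdots\chi_{kj},\qquad z_k=\frac{4^{k-1}Y_{k-1}N_k}{d},\qquad Y_k=Y_{k-1}(1-z_k).$$

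We have $N_k\le N_{k-1}$ and $4^kY_kN_k/d=4z_k(1-z_k)$. By induction, $z_k$, $Y_k$ and $4^kY_kN_k/d$ all lie in $[0,1]$. Define $Q(u)=\mathbb EY_J$.

If $\sigma(u)\le t$, then $N_J\ge1$ with probability at least $6/7$. On this event $Y_J\le d/4^J\le1/8$, so $Q\le1/7+1/8<1/3$. If $\sigma(u)\ge t+\ell$, then $\mathbb EN_k\le8^{-k}d$, so

$$Q\ge1-\sum_k\mathbb Ez_k\ge1-\sum_{k\ge1}4^{k-1}8^{-k}=\frac34 .$$

It remains to bound the cost. In the bits of level $k$, the degree of $Y_{k-1}$ is zero, and each step of the recursion takes degree $D$ to at most $2D+1$. So $Y_J$ has degree at most $D_k=2^{J-k+1}$ in these bits. Reduce $Y_J$ to multilinear form and take expectations. Each monomial becomes a product with at most $D_k$ factors $\phi_k(u_j)$ from level $k$, on distinct coordinates. Since $\|u\|\le\sqrt L$ and $\|u\|_\infty\le\sqrt M$ on $\mathcal U$, its cost is at most

$$\sum_k\frac{Ck}\ell\min\big\{\sqrt{LD_k},\ \sqrt M D_k\big\}\le\frac{CR}\ell\sum_kk\,2^{-k/2}\le\frac{CR}\ell .\qquad∎$$

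**Lemma 7.** There is a symmetric polynomial $P$ of degree at most $K$ such that, for all $s\in\mathcal S$ and with $m=\min_js_j$,

$$m-C\Big(\frac{R\sqrt m}K+\frac{R^2}{K^2}\Big)\le P(s)\le m .$$

*Proof.* Fix $a>0$ and put $\ell_k=(3/2)^ka$. Let $k_0\ge0$ be the least index with $\ell_{k_0}\ge R$. For $u\in\mathcal U$, the interval $[0,\ell_{k_0}]$ contains $\sigma(u)$.

We shrink this interval in stages $k=k_0,\ldots,1$. At stage $k$ its length is $\ell_k$. Apply Lemma 6 with the middle third as $[t,t+\ell]$, and take a majority of $O(k)$ copies to make the error probability at most $2^{-k}$. Discard the lowest third on outcome 1 and the highest third on outcome 0. At the end, output the left endpoint.

Let $F(u)$ be the expected output. If $\sigma(u)$ is discarded at stage $k$, the error is at most $\ell_k$. If it is never discarded, the error is at most $a$. Thus, on $\mathcal U$,

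$$|F-\sigma|\le a+\sum_{k\ge1}2^{-k}\ell_k=4a .$$

The cost $\Omega$ of $F$ is at most $\sum_kCkR/\ell_k\le C_1R/a$, where $C_1\ge1$. Choose $a=2eC_1R/K$. Then $\Omega\le K/(2e)$, and $0\le F\le\ell_{k_0}\le\frac32aK$ on all of $\mathbb R^d$.

For $u\in\mathcal U$, the function $z\mapsto F(zu)$ has frequencies at most $\Omega$. By Bernstein's inequality, its derivative of order $K+1$ is at most $\Omega^{K+1}\sup|F|$ in absolute value. Hence the Taylor polynomial of $F$ of degree $K$ at the origin has error at most

$$\tfrac32aK\,\frac{\Omega^{K+1}}{(K+1)!}\le\tfrac32aK\,2^{-K-1}\le a$$

on $\mathcal U$. This polynomial is even in each coordinate, so it equals $G(u_1^2,\ldots,u_d^2)$ with $\deg G\le K/2$. With $\alpha=5a$, we have $|G(s)-\sqrt m|\le\alpha$ on $\mathcal S$, and symmetrizing $G$ preserves this bound.

Set $P=(G-\alpha)^2-4\alpha^2$. Since $\sqrt m-2\alpha\le G-\alpha\le\sqrt m$, we obtain $m-4\alpha\sqrt m-4\alpha^2\le P\le m$. ∎

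### 4.2 Lower Bound on the Bias

We will perturb $d-1$ eigenvalues independently, using a density that depends on a parameter $\zeta$. At $\zeta=0$ no eigenvalue decreases. At $\zeta=d^{-1/2}$ some eigenvalue decreases with constant probability. The densities are designed so that the mean of a low degree polynomial barely changes between these two values. Define

$$c_k(\zeta)=\frac{\zeta^2}{1+64^{-k}\zeta^2},\qquad k\ge0 .$$

**Lemma 8.** There are an absolute constant $\omega\in(0,1]$ and integrable functions $\mu_0,\nu_0,\nu_1,\ldots$ on $\mathbb R$ with the following properties:

1. $\|\nu_k\|_1\le C2^{-9k}$, and the Fourier transform of $\nu_k$ vanishes on $[-\omega2^{-k},\omega2^{-k}]$.
2. $\mu_\zeta=\mu_0+\sum_kc_k(\zeta)\nu_k$ is a probability density for every real $\zeta$.
3. If $Z\sim\mu_\zeta$, then $\mathbb EZ^2\le C$ and $\mathbb EZ_+^2\le C\zeta^2$.
4. If $Z\sim\mu_\zeta$ and $|\zeta|\le1$, then $\mathbb P\{\frac12\le Z\le1\}\ge c\zeta^2$.

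*Proof.* Let

$$\psi(z)=2\sum_{l=0}^{11}(-1)^l\binom{11}l\mathbf 1_{(0,1]}(z+l).$$

This function equals 2 on $(0,1]$ and vanishes on $(1,\infty)$. Let $\varphi$ be a real Schwartz function whose Fourier transform equals 1 on $[-1,1]$, and put $\varphi_\omega(z)=\omega\varphi(\omega z)$. The convolution $\psi*\varphi_\omega$ is twice an average of eleventh differences of $\varphi_\omega$. For $\omega\le1$, this gives

$$|\psi*\varphi_\omega(z)|\le C\omega^{12}(1+\omega|z|)^{-11}\le C\omega(1+|z|)^{-11}.$$

Fix $\omega$ so that $C\omega\le2^{-11}$, and set $\nu=\psi-\psi*\varphi_\omega$. The Fourier transform of $\nu$ vanishes on $[-\omega,\omega]$. Moreover $|\nu(z)|\le C(1+|z|)^{-11}$, and

$$\nu(z)\ge1\ \text{ for }0<z\le1,\qquad \nu(z)\ge-(2z)^{-11}\ \text{ for }z>1 .$$

For a small absolute constant $\delta>0$, define

$$\nu_k(z)=\delta\,2^{-10k}\nu(2^{-k}z),\qquad \mu_0(z)=3(1+|z|)^{-4}\mathbf 1_{\{z\le0\}} .$$

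Property 1 follows by scaling, and it implies $\int\mu_\zeta=1$. Since $0\le c_k\le64^k$, for small $\delta$ we have

$$\sum_kc_k|\nu_k(z)|\le C\delta\sum_k2^{-4k}(1+2^{-k}|z|)^{-11}\le3(1+|z|)^{-4}.$$

This proves $\mu_\zeta\ge0$ on $(-\infty,0]$, as well as $\mathbb EZ^2\le C$ once positivity is established elsewhere.

On $(0,1]$ every $\nu_k$ is positive, so $\mu_\zeta\ge\delta c_0(\zeta)$. This also gives property 4. Now let $2^{j-1}<z\le2^j$ with $j\ge1$. The terms with $k>j$ are nonnegative, and the term with $k=j$ is at least $\delta c_j2^{-10j}$. Since $c_k$ increases with $k$, the term with $k=j-l$ is at least

$$-\delta c_j2^{-10(j-l)}2^{-11l}=-\delta c_j2^{-10j}2^{-l}.$$

Summing over $l\ge1$ shows that $\mu_\zeta(z)\ge0$, which completes property 2.

Finally, $c_k\le\zeta^2$ and $\int z^2|\nu_k(z)|\,dz\le C2^{-7k}$, so $\mathbb EZ_+^2\le C\zeta^2$. ∎

**Lemma 9.** Let $0<b\le m_{\max}$ and $E>0$. Suppose that $P$ has degree at most $K$ and that $|P(s)-\min_js_j|\le E$ for all $s\in\mathcal S$ with $\min_js_j\le b$. Then

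$$E\ge c\min\{b,\ R\sqrt b/K\}.$$

*Proof.* Set $t=\sqrt b/2$ and $a=\theta\min\{t,R/K\}$, where $\theta\in(0,1]$ is a small absolute constant chosen at the end. The other constants do not depend on $\theta$.

First, we map all of $\mathbb R^{d-1}$ into the domain of approximation. For $j<d$, define

$$v_j(z)=\frac{az_j}2\operatorname{sinc}^2\Big(\frac{az_j}{\sqrt M}\Big)\operatorname{sinc}^2\Big(\frac{a\|z\|}{\sqrt L}\Big),\qquad s_j(z)=(t-v_j(z))^2,$$

and let $s_d(z)=t^2$. Since $|x|\operatorname{sinc}^2x\le1$, we have $|v_j|\le\sqrt M/2$ and $\|v\|\le\sqrt L/2$. Also $t\le\sqrt M/2$ and $t\sqrt d\le\sqrt L/2$. Hence $s(z)\in\mathcal S$ and $\min_js_j(z)\le b$.

Let $F(z)=t^2-P(s(z))$. This bounded function is within $E$ of

$$V(z)=t^2-\min_js_j(z)=\max\Big\{0,\ \max_{j<d}v_j(2t-v_j)\Big\}.$$

Let $Z$ have independent coordinates with density $\mu_\zeta$, and define $g(\zeta)=\mathbb EF(Z)$. Since $0\le V(z)\le ta\max_j(z_j)_+$, Lemma 8 gives

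$$|g(\zeta)|\le E+Cta\sqrt d\,|\zeta|\qquad\text{for all real }\zeta. \tag{4}$$

Second, we show that $g$ must grow. Take $\zeta=d^{-1/2}$. With probability at least $c$, some $Z_j$ lies in $[\frac12,1]$. By Markov's inequality,

$$\mathbb P\{a\|Z\|>\sqrt L\}\le Ca^2d/L\le C\theta^2 .$$

If $Z_j\in[\frac12,1]$ and $a\|Z\|\le\sqrt L$, then $a/8\le v_j\le a/2$, because $\operatorname{sinc}^4(1)>1/2$. In that case $V\ge ta/8$. Since $|g(0)|\le E$, for small $\theta$ we obtain

$$g(d^{-1/2})-g(0)\ge cta-2E. \tag{5}$$

Third, we use the degree of $P$. The function $\operatorname{sinc}\|z\|$ extends to an entire function bounded by $e^{\|\operatorname{Im}z\|}$. By the Paley-Wiener-Schwartz theorem, its Fourier transform is supported in the Euclidean unit ball. Likewise, the factor of $v_j$ that depends only on $z_j$ has its Fourier transform supported in $[-2a/\sqrt M,\,2a/\sqrt M]\,e_j$. Since $F$ is a polynomial of degree at most $2K$ in $v$, its Fourier transform is supported in the compact symmetric set

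$$\Xi=\Big\{\xi'+\xi'':\ \|\xi'\|_2\le\frac{4Ka}{\sqrt L},\ \|\xi''\|_1\le\frac{4Ka}{\sqrt M}\Big\}.$$

For a point of $\Xi$, the number of coordinates of modulus at least $\omega2^{-k}$ is at most

$$\Big(\frac{8Ka\,2^k}{\omega\sqrt L}\Big)^2+\frac{8Ka\,2^k}{\omega\sqrt M}\le C_2\theta\sqrt d\,4^k .$$

Here we used $Ka\le\theta R$ and the definition of $R$. Put $D_k=\lfloor C_2\theta\sqrt d\,4^k\rfloor$.

Expand the product in

$$g(\zeta)=\int F(z)\prod_{j<d}\Big(\mu_0(z_j)+\sum_kc_k(\zeta)\nu_k(z_j)\Big)dz .$$

The expansion converges absolutely even with $64^k$ in place of $c_k$, since $\sum_k64^k\|\nu_k\|_1<\infty$. A product that contains some $\nu_k$ more than $D_k$ times has Fourier support disjoint from $\Xi$, so its integral against $F$ is zero.

Therefore $g$ satisfies the conditions of Lemma 11 in the Appendix with $\Lambda=2C_2\theta\sqrt d$. For small $\theta$ we have $d^{-1/2}\le1/(2\Lambda)$, and that lemma together with (4) yields

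$$|g(d^{-1/2})-g(0)|\le C\theta(E+ta). \tag{6}$$

Comparing (5) and (6) for a sufficiently small $\theta$ gives $E\ge cta$, which is the claim. ∎

### 4.3 Combining One Step Estimates

Write $m(p)$ for the curvature of a distribution $p$, and let $\beta(b)=\min\{b,R\sqrt b/K\}$.

**Theorem 2.** Suppose that A.1 and A.2 hold, and let $0<b\le m_{\max}$.

1. There is a bounded statistic $\tilde m$ of $K$ samples such that, for every $p$,
$$0\le m(p)-\mathbb E_p\tilde m\le C\Big(\frac{R\sqrt{m(p)}}K+\frac{R^2}{K^2}\Big).$$
2. Over all statistics $T$ of $K$ samples,
$$c\,\beta(b)\le\inf_T\ \sup_{p:\,m(p)\le b}|\mathbb E_pT-m(p)|\le C\beta(b).$$
3. For task sequences with all $m_n\le b$, an average of downward biased one step estimates achieves $\limsup_n|\hat m_n-\bar m_n|\le C\beta(b)$ almost surely. For any estimate $\hat m_n$ whatsoever, some such sequence has $\limsup_n|\hat m_n-\bar m_n|\ge c\beta(b)$ with probability at least $1/2$.

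*Proof.* Lemmas 1 and 7 give the first claim. For the upper bounds in the other two, use $T=0$ if $b\le R^2/K^2$ and $T=\tilde m$ otherwise, and apply the strong law of large numbers. Lemmas 1 and 9 give the lower bound in the second claim.

For the last lower bound, let $E\ge c\beta(b)$ be the best approximation error in Lemma 9. By the Hahn-Banach and Riesz theorems, there is a signed measure of total variation one on $\{s\in\mathcal S:\min_js_j\le b\}$ that annihilates polynomials of degree at most $K$ and integrates $\min_js_j$ to $E$. Doubling its positive and negative parts gives matched probability measures. Their mean curvatures $e_+$ and $e_-$ differ by $2E$.

With tasks drawn from these measures, $\bar m_n$ tends to $e_+$ or $e_-$ respectively, while the samples have the same law. The two events $\{\limsup_n|\hat m_n-e_\pm|<E\}$ are disjoint, so one of them has probability at most $1/2$. Fubini's theorem again supplies a fixed sequence. ∎

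Since $\tilde m$ is bounded and biased downward, it can replace the sample Hessian estimate in [1, Lemma 9] whenever the sample sizes are bounded.

## 5 Comparison of Estimates

The table gives the number of samples per task required in two examples. In the second row, $\eta$ is any number below a small absolute constant.

| Requirement | $L=d,\ M=1,\ m=\frac12$ | $L=M=1,\ m=\frac1{2d}$ |
|---|---|---|
| Sample Hessian detects any curvature | at least $d$ | at least $d$ |
| Bias at most $\eta m$ for all curvatures up to $m$ | $\Theta(\sqrt d/\eta)$ | $\Theta(d^{3/4}/\eta)$ |
| Certify $m/2$ under constant curvature | $\dfrac{\ln d}{\ln(2+\sqrt3)}+O(1)$ | $O(\sqrt d\log d)$ |
| Recover $m$ under constant curvature | exactly $d$ | exactly $d$ |

In the first example with $d=10^6$, twelve samples per task eventually certify $m/2$ and six do not. The sample Hessian needs at least a million. More generally, for $L\ge dM$, $\kappa=M/m\ge2$ and $d\ge500$, Theorem 1 shows that certifying $m/2$ takes $\Theta(\min\{d,\sqrt\kappa\log d\})$ samples per task.

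## 6 Conclusion

We determined how much curvature can be certified when tasks are plentiful and each supplies few samples. The sample Hessian is far from optimal, and the best achievable accuracy depends sharply on whether the curvature is constant.

Like the guarantee in [1], our guarantees are asymptotic in the number of tasks. The statistics can have very large variance, and we have not optimized how many tasks they need. The lower bounds use a cap on the samples from each task and allow arbitrary bounded features. For constant curvature with $K<d$, the sharp shortfall remains open when $L<dM$ or $K>d/250$.

## References

[1] C. Wilson and V. V. Veeravalli, "Adaptive sequential optimization with applications to machine learning," arXiv:1509.07422, 2015.

[2] C. Wilson, V. V. Veeravalli, and A. Nedić, "Adaptive sequential stochastic optimization," arXiv:1610.01970, 2016.

[3] W. Kong and G. Valiant, "Spectrum estimation from samples," *Annals of Statistics*, 2017.

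[4] Y. Li, H. L. Nguyen, and D. P. Woodruff, "On sketching matrix norms and the top singular vector," in *SODA*, 2014.

[5] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, 1992.

[6] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[7] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 2011.

[8] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," in *NIPS*, 2017.

[9] A. A. Sherstov, "Algorithmic polynomials," in *STOC*, 2018.

[10] M. Bun, R. Kothari, and J. Thaler, "The polynomial method strikes back: Tight quantum query bounds via dual polynomials," in *STOC*, 2018.

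[11] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, 1994.

[12] P. Høyer, M. Mosca, and R. de Wolf, "Quantum search on bounded-error inputs," in *ICALP*, 2003.

[13] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[14] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.

[15] A. A. Sherstov, "Breaking the Minsky-Papert barrier for constant-depth circuits," in *STOC*, 2014.

## Appendix: Useful Polynomial and Rational Inequalities

The first lemma finds a point where a positive polynomial has small logarithmic derivatives.

**Lemma 10.** Suppose that a polynomial $\Psi$ is positive on $[-1,1]^3$ and has degree at most $D_i$ in $t_i$, where $D_i>0$. Then some $t$ in the cube satisfies $|\partial_i\Psi(t)|\le4D_i\Psi(t)$ for all $i$.

*Proof.* Let $t$ maximize $\Psi(t)\exp(-2\sum_iD_it_i^2)$ over the cube, and suppose that $|t_i|=1$. By the extremal property of Chebyshev polynomials [13], a univariate polynomial $q$ of degree $k$ satisfies

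$$|q(\pm1)|\le T_k(2)\max_{[-1/2,1/2]}|q|\le4^k\max_{[-1/2,1/2]}|q| .$$

We can therefore move $t_i$ into $[-\frac12,\frac12]$ while reducing $\Psi$ by a factor of at most $4^{D_i}$. The weight grows by a factor of at least $e^{3D_i/2}>4^{D_i}$, which contradicts maximality. Hence $t$ is interior, and $\partial_i\Psi(t)=4D_it_i\Psi(t)$. ∎

The second lemma shows that a function with few poles near the origin varies slowly there. The functions $c_k$ are those of Section 4.2.

**Lemma 11.** Let $\Lambda,E,A>0$, and suppose that the following conditions hold:

1. The integers $D_k\ge0$ satisfy $\sum_kD_k8^{-k}\le\Lambda$.
2. $g=\sum_\alpha g_\alpha\prod_kc_k^{\alpha_k}$, where $\alpha$ ranges over finitely supported integer sequences with $0\le\alpha_k\le D_k$, and $\sum_\alpha|g_\alpha|\prod_k64^{k\alpha_k}<\infty$.
3. $|g(\zeta)|\le E+A|\zeta|$ for all real $\zeta$.

Then for $|\zeta|\le1/(2\Lambda)$,

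$$|g(\zeta)-g(0)|\le(56\Lambda^2E+28\Lambda A)\,|\zeta|^2 .$$

*Proof.* Define

$$B_k(\zeta)=\frac{1+\mathrm i8^{-k}\zeta}{1-\mathrm i8^{-k}\zeta},\qquad B=\prod_kB_k^{D_k}.$$

By condition 1, the product converges locally uniformly on the closed upper half-plane. There we have $|B_k|\le1$, with equality on the real line, and

$$|c_kB_k|=\frac{|\zeta|^2}{|1-\mathrm i8^{-k}\zeta|^2}\le64^k .$$

By condition 2, $gB/(E-\mathrm iA\zeta)$ is thus bounded and analytic on the upper half-plane and continuous up to its boundary. Its modulus is at most $\sqrt2$ on the real line. By the Phragmén-Lindelöf principle, the same bound holds throughout the half-plane.

Let $\varrho=1/(2\Lambda)$. If $D_k\ge1$, then $\varrho8^{-k}\le1/2$. So the series for $g$ converges uniformly on $|\zeta|\le\varrho$ and defines an even analytic function there. The inequality $(1-x)/(1+x)\ge e^{-3x}$ on $[0,\frac12]$ gives $|B|\ge e^{-3/2}$ on the upper half of this disc. It follows that

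$$|g|\le\sqrt2\,e^{3/2}(E+A\varrho)\le7(E+A\varrho)$$

on that half, and by evenness on the whole disc. Since $g-g(0)$ vanishes to second order at the origin, the Schwarz lemma gives $|g(\zeta)-g(0)|\le14(E+A\varrho)|\zeta/\varrho|^2$, as claimed. ∎
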